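# A Sharp Noise Threshold for the Stability of Score-Calibrated Flow Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Calibrated Flow (SCF) learns to sample from an unnormalized density by regressing on the target score at its own samples. The desired flow is known to be the unique fixed point of this procedure, but uniqueness does not say whether training approaches it. We show that the answer depends on the noise in the sampler that generates the training endpoints. Consider the standard family of samplers with noise level $\gamma\ge0$, where $\gamma=0$ is the ODE used by SCF and $\gamma=1$ is the memoryless diffusion. For every $\gamma<1$ and every regular choice of coefficients, we construct a smooth two-dimensional target for which the desired flow is unstable at every step size. For every $\gamma\ge1$ and one explicit choice of coefficients, we prove local linear convergence for every smooth target with standard Gaussian tails, however multimodal. The rate depends on the target only through its smoothness and Poincaré constants. For $\gamma>1$, one step size works for all targets in all dimensions. Convergence follows from an exact energy identity. Instability follows from a multiscale construction in which the ideal flow reverses a direction on average. All results concern the population iteration with exact regression.

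## 1 Introduction

Several recent methods train a diffusion or flow model to sample from $\pi\propto e^{\tau Q}$ without target samples, importance weights, or backpropagation through the sampler (Havens et al., 2025; 2026; Blessing et al., 2026). Each generates endpoints with the current model, adds noise, and regresses on a label built from $\tau\nabla Q$. Score-Calibrated Flow (Li et al., 2026a) does this with a deterministic sampler, which makes it cheap enough for online reinforcement learning (RL). Its authors prove that the ideal flow-matching velocity $v^\pi$ is the only solution of the resulting fixed-point equation.

The question left open is whether training finds that solution. A stop-gradient update need not decrease any fixed objective, so even a unique fixed point may repel the iterates. Blessing et al. (2026) list convergence as an open problem for their related iteration.

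We show that local convergence is decided by a choice that leaves $v^\pi$ a fixed point: how much noise is used to generate the endpoints. The threshold is exactly the memoryless noise level.

This paper makes three contributions.

1. **Instability below the threshold.** For every $\gamma<1$, there is a smooth target on which training moves away from $v^\pi$, however small the step size (Theorem 3.5). This includes SCF with its published sampler and coefficients.
2. **Convergence at and above the threshold.** For every $\gamma\ge1$, training with balanced coefficients converges locally for every target in the same class (Theorem 3.3). No convexity or smallness assumption is needed. The learned velocity can still be run as an ODE at inference time.
3. **A dimension-free rate.** The linearized update contracts at a rate of order $1/(LC_P)$, where $L$ and $C_P$ are the smoothness and Poincaré constants of the target. At the threshold, the dependence on $C_P$ is optimal up to a logarithm (Theorem 3.2).

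Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Background

### 2.1 Sampling from Unnormalized Densities

Let $p_0=\mathcal N(0,I)$. We write $\mathcal P_d$ for the probability densities $\pi=e^\psi p_0$ on $\mathbb R^d$ such that $\psi$ is smooth and $\nabla\psi$ has compact support. Within any prescribed ball, the potential of such a target is an arbitrary smooth function. Set
$$
S:=-\nabla\log\pi,\qquad A:=-\Delta+S\cdot\nabla,\qquad L:=\sup_x\|\nabla S(x)\|_{\rm op}\ge1 .
$$
Thus $-A$ generates Langevin dynamics. We write $\pi(f)=\int f\,d\pi$. The Poincaré constant $C_P$ is the least number such that $\operatorname{Var}_\pi f\le C_P\,\pi(|\nabla f|^2)$ for all $f$.

### 2.2 Score-Calibrated Flow

We use the interpolant $X_t=tX_1+(1-t)X_0$, with $X_0\sim p_0$ independent of $X_1$. The ideal velocity is $v^\pi_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$ with $X_1\sim\pi$.

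Let $\rho^v$ be the endpoint density generated by a field $v$. The operator of Li et al. (2026a) is
$$
(\mathcal Iv)_t(x)=(1-\lambda_t-\zeta_t)v_t(x)+\mathbb E\Big[\zeta_t\frac{X_1-x}{1-t}+\lambda_t\Big(\frac xt-\frac{1-t}{t^2}S(X_1)\Big)\,\Big|\,X_t=x\Big],\tag{1}
$$
where now $X_1\sim\rho^v$. In the $L^2$ space of the training inputs $(t,X_t)$, the gradient of their stop-gradient loss is $2(v-\mathcal Iv)$. Population training with step size $h\in(0,1]$ is therefore
$$
v^{k+1}=v^k+h\,(\mathcal Iv^k-v^k).\tag{2}
$$

We call the coefficients *regular* if $\lambda_t/t^2>0$ and $\zeta_t/(1-t)^2\ge0$ are Lipschitz functions on $[0,1]$. The published choice $\lambda_t=\eta t^2$, $\zeta_t=\eta\min\{Ct^2,(1-t)^2\}$ is regular. Removing its cap and normalizing gives another regular choice, the *balanced* coefficients
$$
\lambda_t=\frac{t^2}{t^2+(1-t)^2},\qquad\zeta_t=1-\lambda_t.\tag{3}
$$

### 2.3 Samplers with the Same Marginals

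For a *noise level* $\gamma\ge0$, endpoints can be generated by
$$
dY_t=\Big[(1+\gamma)v_t(Y_t)-\frac\gamma tY_t\Big]dt+\sqrt{\frac{2\gamma(1-t)}t}\,dW_t.\tag{4}
$$
We start (4) at time $t_0$ from $\mathcal N(0,(t_0^2+(1-t_0)^2)I)$, and define $\rho^v$ as the limiting density of $Y_1$ as $t_0\downarrow0$.

The case $\gamma=0$ is the sampling ODE of SCF. The case $\gamma=1$ is the memoryless schedule of Domingo-Enrich et al. (2025). For every $\gamma$, the field $v^\pi$ generates $\pi$ and is a fixed point of (2). We abbreviate
$$
\gamma_+:=\frac{\gamma+1}2,\qquad\gamma_-:=\frac{\gamma-1}2 .
$$

## 3 The Noise Threshold

We first linearize the training map, and then treat the two sides of the threshold.

### 3.1 Linearization of the Training Map

Put $u=(1-t)^2/t^2$ and $z=x/t$. Then $X_t/t$ has density $\pi_u:=\pi*\mathcal N(0,uI)$ when $X_1\sim\pi$. Let $S_u:=-\nabla\log\pi_u$.

Two kernels connect clean and noisy points. The regression uses the posterior
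$$
P_uf(z):=\mathbb E[f(X_1)\mid X_1+\sqrt u\,X_0=z],\qquad X_1\sim\pi .
$$
The ideal sampler, run from data to noise, gives
$$
dZ_u=-\gamma_-S_u(Z_u)\,du+\sqrt\gamma\,dW_u,\qquad R_u\phi(x):=\mathbb E[\phi(Z_u)\mid Z_0=x].\tag{5}
$$

We describe $v-v^\pi$ by an element $w$ of a Banach space $\mathcal X$, defined in Appendix B.1. Its norm does not depend on $\pi$ or $\gamma$, and it controls $\sup|v-v^\pi|$. Let $\mathcal Y$ be the space of bounded continuous functions with $\pi$-mean zero, with the supremum norm. A *test function* is one of the form $\phi-\pi(\phi)$ with $\phi\in C_c^\infty$.

**Proposition 3.1.** *Let $\pi\in\mathcal P_d$ and $\gamma\ge0$, and let the coefficients be regular. There are bounded linear maps $G:\mathcal X\to\mathcal Y$ and $F:\mathcal Y\to\mathcal X$ such that, for small $w$,*
$$
\|\rho^v/\pi-1-Gw\|_\infty=O(\|w\|^2),\tag{6}
$$
*and the iteration (2) takes the form*
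$$
w\mapsto w+h\big(\mathcal Dw+O(\|w\|^2)\big),\qquad\mathcal D:=FG-(\lambda+\zeta).\tag{7}
$$
*The remainder does not depend on $h$, and every $Gw$ is Lipschitz. If $\lambda+\zeta\equiv1$, then $K:=I-GF$ acts on test functions by*
$$
Kf=\gamma_+\int_0^\infty\lambda\,R_uP_uAf\,du.\tag{8}
$$

In the last case, a density error $f$ evolves to first order by $f\mapsto f-hKf$. Training is thus Langevin dynamics preconditioned by a round trip that adds noise and removes it with the sampler. For $\gamma=1$, $R_u$ is the adjoint of $P_u$, so the preconditioner is symmetric and positive. For other noise levels it need not be symmetric.

### 3.2 Convergence at and above the Memoryless Level

Let $\mathcal H$ be the space of mean-zero functions in $H^1(\pi)$, with $\|f\|^2_{\mathcal H}=\pi(|\nabla f|^2)$. This is the quadratic approximation of the relative Fisher information. Define
$$
c_\pi:=\frac1{350\,\gamma LC_P},\qquad
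h_*:=\begin{cases}\dfrac{\gamma-1}{2(\gamma+1)},&\gamma>1,\\[2mm]\dfrac1{2+\log L},&\gamma=1.\end{cases}
$$

**Theorem 3.2.** *Let $\pi\in\mathcal P_d$ and $\gamma\ge1$, and use the balanced coefficients. Then $K$ extends from test functions to a bounded operator on $\mathcal H$, and*
$$
\operatorname{Re}\langle Kf,f\rangle_{\mathcal H}\ge h_*\|Kf\|_{\mathcal H}^2,\qquad
\operatorname{Re}\langle Kf,f\rangle_{\mathcal H}\ge c_\pi\|f\|_{\mathcal H}^2.\tag{9}
$$
*Consequently, $\|I-hK\|^2_{\mathcal H\to\mathcal H}\le1-hc_\pi$ for $0<h\le h_*$. For $\gamma=1$, $K$ is self-adjoint, and the bottom of its spectrum is at most $\log C_P/(C_P-1)$, read as $1$ when $C_P=1$.*

The proof rests on the exact identity (24). It writes $\langle Kf,f\rangle_{\mathcal H}$ as one square plus $\gamma-1$ times three further squares. The next theorem passes to the nonlinear iteration.

**Theorem 3.3.** *Adopt the assumptions of Theorem 3.2, and let $0<h\le h_*$. There are $\delta,C>0$, depending on $\pi$, $\gamma$ and $h$, such that $\|w^0\|\le\delta$ implies*
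$$
\|w^k\|+\|\rho^{v^k}/\pi-1\|_\infty\le C\Big(1-\frac{hc_\pi}3\Big)^k\|w^0\|\qquad\text{for all }k\ge0 .
$$
*The same bound holds for the density obtained by running $v^k$ as an ODE.*

For example, $\gamma=3$ and $h=1/4$ give local convergence for every $d$ and every target in $\mathcal P_d$.

For $\gamma=1$, the balanced iteration is damped Adjoint Sampling in different coordinates (Appendix B.2). Theorem 3.3 therefore gives a local answer to the convergence question of Blessing et al. (2026) for that method. The last claim of Theorem 3.2 shows its limitation: up to a logarithm, the slowest linearized error decays no faster than under Langevin dynamics.

### 3.3 Instability below the Memoryless Level

We begin with the idea, for $\gamma=0$. Near $t=0$, the update adds approximately the constant $\mathbb E_{\rho^v}[\nabla\log\pi]$ to the velocity. This shifts the source noise. If $\Psi$ is the ideal flow map and the source is shifted by $y$, integration by parts gives
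$$
\mathbb E\big[\nabla\log\pi(\Psi(X_0+y))\big]=-J^\top y+O(|y|^2),\qquad J=\pi(\nabla\Psi^{-1}).
$$
A gradient computed at the endpoint is applied at the source, without the Jacobian that backpropagation would supply. If $J$ has a negative eigenvalue, this feedback increases the error.

For general $\gamma$, define the *mean Jacobian* through (5):
$$
J(\pi):=\lim_{u\to\infty}u^{\gamma_-}\,\mathbb E\Big[\frac{\partial Z_u}{\partial Z_0}\Big],\qquad Z_0\sim\pi.\tag{10}
$$
Let $\mathcal B_d$ be the set of even densities $e^\psi p_0$ such that $\psi$ and all its derivatives are bounded.

**Proposition 3.4.** *Let $d\ge2$ and $0\le\gamma<1$. There is $\pi^*\in\mathcal B_d$ such that $J(\pi^*)$ has a negative eigenvalue.*

The density $\pi^*$ is a Gaussian multiplied by finitely many cosine ripples, in three directions and at widely separated frequencies. Shrinking it by a factor $\varepsilon$ gives the feedback above a strength of order $\varepsilon^{\gamma-1}$. We show that all other feedback is $O(\log(1/\varepsilon))$, which leads to the following theorem.

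**Theorem 3.5.** *Let $d\ge2$ and $0\le\gamma<1$, and fix any regular coefficients. There are $\pi\in\mathcal P_d$ and $\delta_0>0$ with the following property. For every $h\in(0,1]$, there are initializations with $\|w^0\|$ arbitrarily small whose iterates satisfy*
$$
\operatorname{TV}(\rho^{v^N},\pi)\ge\delta_0\qquad\text{for some }N.
$$
*Moreover, $\mathcal D$ has an eigenvalue with positive real part. By choice of $\pi$, this real part can be made arbitrarily large while $LC_P$ stays bounded.*

Neither the target nor $\delta_0$ depends on $h$, so damping does not help. For $\gamma=0$ and the published coefficients, the repelling point is the one whose uniqueness is proved by Li et al. (2026a).

Theorems 3.3 and 3.5 together locate the threshold.

**Corollary 3.6.** *Let $d\ge2$ and use the balanced coefficients. Every $\pi\in\mathcal P_d$ admits a step size for which $v^\pi$ is locally asymptotically stable if and only if $\gamma\ge1$.*

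## 4 Implications for Generative Online Reinforcement Learning

At a fixed state and with the critic frozen, population actor training in SCF is the iteration (2) for a Boltzmann density. Theorem 3.5 shows that exact critic gradients and an unrestricted actor do not guarantee its stability.

Theorem 3.3 suggests a modification: use the coefficients (3), and generate the endpoints for the actor loss by (4) with $\gamma\ge1$. This uses the same network and one critic gradient per endpoint. Actions can still be generated by the ODE. Our guarantee does not cover a changing critic or a discretized sampler. It also excludes the exponential latent tails that arise from a bounded critic with $\tanh$ squashing.

## 5 Conclusion

Memoryless noise is the least noise at which balanced score-calibrated training is locally stable for every target. Below that level, no regular coefficients and no step size ensure stability.

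The results are local and assume exact regression. The basin in Theorem 3.3 and the escape distance in Theorem 3.5 depend on the target. The unstable targets are constructed for the purpose, and we do not claim that they are typical of learned critics. The case $d=1$, $\gamma<1$ remains open.

## A Related Work

### A.1 Learning to Sample from Self-Generated Data

**Fixed points.** The label in (1) uses the target score identity (De Bortoli et al., 2024). Havens et al. (2025) and Cheng et al. (2026) prove uniqueness among models that are consistent with their own interpolant. Li et al. (2026a) remove this consistency assumption for ODE sampling. Shen et al. (2026) characterize stationary points of stop-gradient objectives, including adjoint matching. These characterizations do not determine whether the fixed point attracts.

**Convergence.** Exact Newton Matching converges globally (Li et al., 2026b), using a correction that involves the density of the current model. He et al. (2026) prove convergence on discrete spaces using tempered importance weights. The iteration (2) uses neither kind of information.

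**Memoryless noise.** In Domingo-Enrich et al. (2025), the memoryless schedule is needed for the optimum to have the correct distribution. Here the desired flow is a fixed point at every noise level, and the same schedule appears as the boundary of stability.

### A.2 Heat Flow and Transport Maps

The calculus for $P_u$ in Appendix B.1 is known; see Klartag and Putterman (2023) and, for the decay estimates, Chen et al. (2022). Our addition is the identity (24), which couples the posterior to a sampler with a different noise level.

The ideal flow map is the map of Kim and Milman (2012), which is known to differ from optimal transport (Tanana, 2017; Lavenant and Santambrogio, 2022). Proposition 3.4 shows that its inverse can fail to be monotone even on average. The construction borrows the idea of sequential lamination from the theory of composites (Milton, 2002). The final passage from linear to nonlinear instability is a classical argument (Henry, 1981).

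## B Proofs of Theoretical Results

### B.1 Notation and Regularity Conditions

Coefficients are viewed as functions of whichever time variable is in use. Spaces are complexified when we discuss spectra. Put
$$
r:=\lambda+\zeta,\qquad m:=\zeta-u\lambda,\qquad\ell:=(1+u)\lambda,\qquad\text{so that }r=m+\ell .
$$
All three are Lipschitz in $t$. The balanced coefficients have $\lambda=1/(1+u)$, $r=\ell=1$, and $m=0$.

**Perturbations.** Set $s=u/(1+u)$ and $a=z/(1+u)$, and let $e^{\psi_s}:=e^\psi*\mathcal N(0,sI)$. Completing the square gives $\pi_u(z)=e^{\psi_s(a)}\mathcal N(z;0,(1+u)I)$. The posterior is proportional to $e^{\psi(x)}\mathcal N(x;a,sI)$. The function $\psi_s$ and its derivatives are bounded uniformly in $s$.

An element of $\mathcal X$ is a pair $w=(\omega,\xi)$ of continuous functions on $(0,1)\times\mathbb R^d$. Here $\omega$ is scalar and absolutely continuous in $s$, $\xi$ is a vector field, and the norm
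$$
\|w\|:=\operatorname*{ess\,sup}_s\Big\{\|\omega_s\|_{C^2}+\|\varpi\xi_s\|_{C^1}+\sqrt{s(1-s)}\big(\|\omega_s\|_{C^3}+\|\partial_s\omega_s\|_{C^1}+\|\varpi\xi_s\|_{C^2}\big)\Big\}
$$
is finite, where $\varpi(a)=1+|a|^2$. The pair represents the velocity
$$
v_t(x)=v^\pi_t(x)+\frac{1-t}{t^2}\hat w_u(z),\qquad\hat w_u(z):=(1-s)w_s(a),\qquad w_s:=\nabla\omega_s+\xi_s .
$$
Different pairs may represent the same velocity. Formula (21) below defines an iteration on pairs that induces (2). Since $|ds/dt|\asymp\sqrt{s(1-s)}$, multiplication by a Lipschitz function of $t$ is bounded on $\mathcal X$.

**Heat-flow identities.** In the coordinates $(u,z)$, define
$$
\nabla_u^*j:=-\nabla\cdot j+S_u\cdot j,\qquad A_u:=\nabla_u^*\nabla,\qquad H_u:=\nabla S_u,\qquad\mathrm D:=\partial_u+\tfrac12S_u\cdot\nabla .
$$
Unmarked norms and inner products of functions at level $u$ are those of $L^2(\pi_u)$. The heat equation for $\pi_u$ and for $\pi_uP_uf$ gives
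$$
\frac d{du}\pi_u(\Phi_u)=\pi_u(\mathrm D\Phi_u),\qquad\mathrm DP_uf=-\tfrac12A_uP_uf.\tag{11}
$$
The space-time generator of (5) is $\mathrm D-\frac\gamma2A_u$. In particular, $Z_0\sim\pi$ implies $Z_u\sim\pi_u$.

The commutation rule $\nabla\mathrm D=\mathrm D\nabla+\frac12H_u\nabla$ and integration by parts give
$$
\frac d{du}\|\nabla\Phi_u\|^2=2\langle A_u\Phi_u,\mathrm D\Phi_u\rangle-\langle\nabla\Phi_u,H_u\nabla\Phi_u\rangle,\tag{12}
$$
$$
\|\nabla_u^*j\|^2\le\|\nabla j\|^2+\langle j,H_uj\rangle,\quad\text{with equality if $j$ is a gradient.}\tag{13}
$$
The second is the integrated Bochner formula (Bakry et al., 2014).

Write $\operatorname{Cov}_u$ for covariance under the posterior. Then $H_u=u^{-1}I-u^{-2}\operatorname{Cov}_u(X_1,X_1)$. The Cramér–Rao and Brascamp–Lieb inequalities yield
$$
H_u\preceq\frac L{1+Lu}I\quad\text{for all }u,\qquad H_u\succeq-2LI\quad\text{for }u\le u_0:=\frac1{2L}.\tag{14}
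$$
The Poincaré constant of $\pi_u$ is at most $C_P+u$. Differentiating squared norms, using (11) and the backward equation of (5), gives for mean-zero $f$ and $\phi$
$$
\|P_uf\|\le(1+u/C_P)^{-1/2}\|f\|,\qquad\|R_u\phi\|\le(1+u/C_P)^{-\gamma/2}\|\phi\|.\tag{15}
$$

For bounded $f$, define
$$
B_uf:=A_uP_uf+\nabla_u^*\operatorname{Cov}_u(f,S).
$$
For test functions, $P_u\nabla f=\nabla P_uf+\operatorname{Cov}_u(f,S)$. Since divergence commutes with convolution,
$$
B_uf=\nabla_u^*P_u\nabla f=P_uAf.\tag{16}
$$

Finally, (11) gives $\partial_u(R_uP_uf)=-\gamma_+R_uA_uP_uf$. Hence, for $f\in\mathcal Y$ and a scalar $\phi$ that is Lipschitz in $t$,
$$
\gamma_+\int_0^U\phi\,R_uA_uP_uf\,du=\phi|_{u=0}\,f-\phi|_{u=U}\,R_UP_Uf+\int_0^U(\partial_u\phi)\,R_uP_uf\,du.\tag{17}
$$
The left side is an improper integral in $L^2(\pi)$. For $U=\infty$ the middle term vanishes by (15). Each $R_uP_u$ is a contraction on both $\mathcal Y$ and $L^2(\pi)$.

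### B.2 Linearization

**Proof of Proposition 3.1.** Constants may depend on $\pi$, $\gamma$, and the coefficients. Assume $\|w\|\le1$.

*Step 1: the generated density.* The density $q_u$ of $Y_t/t$ solves
$$
-\partial_uq=\tfrac\gamma2\Delta q-\gamma_+\nabla\cdot\big(q(\hat w-S_u)\big).
$$
Substitute $q_u(z)=\pi_u(z)e^{\omega_s(a)}\Gamma_s(a)$. In the coordinates $(s,a)$ this gives
$$
\partial_s\Gamma+\tfrac\gamma2\Delta\Gamma+\beta^w\cdot\nabla\Gamma+\widetilde V^w\Gamma=0,
$$
where
$$
\begin{aligned}
\beta^w&=-\frac{\gamma_+a}{1-s}+\gamma_-\nabla\psi_s+\gamma\nabla\omega-\gamma_+w_s,\qquad
\widetilde V^w=V^w+\tfrac\gamma2|\nabla\omega|^2-\gamma_+w_s\cdot\nabla\omega,\\
V^w&=\partial_s\omega+\tfrac\gamma2\Delta\omega+\nabla\psi_s\cdot(\gamma_-\nabla\omega-\gamma_+w_s)-\gamma_+\nabla\cdot w_s+\frac{\gamma_+\,a\cdot\xi}{1-s}.
\end{aligned}
$$
The function $V^w$ is linear in $w$. With the $1$-Lipschitz function $\varphi(a)=|a|/(1+|a|^2)$, it satisfies
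$$
|V^w|\le C\|w\|\Big(\frac1{\sqrt{s(1-s)}}+\frac{\varphi(a)}{1-s}\Big),\qquad|\nabla V^w|\le C\|w\|\Big(\frac1{\sqrt s}+\frac1{1-s}\Big).\tag{18}
$$

Let $a^{w,x}$ solve $da_s=\beta^w\,ds+\sqrt\gamma\,dW_s$ with $a_0=x$. Since $\gamma_+\ge\frac12$, variation of constants gives
$$
a_s^{w,x}=(1-s)^{\gamma_+}x+N_s+O(\sqrt{1-s}),
$$
uniformly in $x$. Here $N_s$ is centered Gaussian with variance at most $2\gamma\sqrt{1-s}$ per coordinate. By Minkowski's inequality for moments, $\Xi:=\int_0^1|N_s|(1-s)^{-1}ds$ has sub-Gaussian tails. Also,
$$
\int_0^1\frac{\varphi((1-s)^{\gamma_+}x)}{1-s}\,ds=\frac{\arctan|x|}{\gamma_+}\le4 .
$$
Consequently,
$$
\int_0^1|\widetilde V^w_s(a_s^{w,x})|\,ds\le C\|w\|(1+\Xi)\qquad\text{uniformly in }x.
$$
The same bound holds for $V^w$ along $a^{0,x}$.

A sampler started at $s_0<1$ has $\Gamma_{s_0}=e^{-\psi_{s_0}-\omega_{s_0}}$. As $s_0\uparrow1$, we have $a_{s_0}\to0$ in probability, and $\psi_1(0)=0$. The Feynman–Kac formula and dominated convergence therefore give
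$$
\frac{\rho^v}\pi(x)=\mathbb E\exp\Big(\omega_0(x)-\omega_1(0)+\int_0^1\widetilde V^w_s(a^{w,x}_s)\,ds\Big).
$$
For $\gamma=0$, this is the method of characteristics.

Grönwall's inequality gives $|a^{w,x}_s-a^{0,y}_s|\le C\sqrt{1-s}\,(\|w\|+|x-y|)$. Expanding the exponential and using the second bound in (18) proves (6), with
$$
Gw(x):=\omega_0(x)-\omega_1(0)+\mathbb E\int_0^1V^w_s(a_s^{0,x})\,ds.\tag{19}
$$
The same estimates show that $\|Gw\|_\infty\le C\|w\|$ and that $Gw$ is Lipschitz.

The process $a^{0,x}$ is (5) in the coordinates $(s,a)$. Applying Itô's formula to $\omega$ turns (19) into
$$
Gw=\gamma_+\int_0^\infty R_u\nabla_u^*\hat w_u\,du.\tag{20}
$$
In particular, $\pi(Gw)=0$.

*Step 2: the regression.* Write $\rho^v=(1+f)\pi$. Under $\rho^v$, the posterior mean of $X_1$ is $a+s\nabla_a[\psi_s+\log(1+P_uf)]$. Moreover, $S(x)=x-\nabla\psi(x)$ and $P_u\nabla\psi=\nabla\psi_s$. Substituting into (1), the iteration (2) becomes
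$$
w\mapsto w+h\Big[-rw+\Big(m\log(1+P_uf),\ \ell\,\frac{\operatorname{Cov}_u(f,\nabla\psi)}{1+P_uf}\Big)\Big].\tag{21}
$$
Define $Ff:=(mP_uf,\ \ell\operatorname{Cov}_u(f,\nabla\psi))$. Differentiating the Gaussian kernel gives, for $\|f\|_\infty\le1$,
$$
|\nabla_a^jP_uf|+s|\nabla_a^j\partial_sP_uf|\le C_js^{-j/2},\qquad|\nabla_a^j\operatorname{Cov}_u(f,\nabla\psi)|\le C_js^{(1-j)/2}e^{-|a|}.\tag{22}
$$
For the second bound, write the covariance as $\frac12\mathbb E[(f(X)-f(X'))(\nabla\psi(X)-\nabla\psi(X'))]$, with independent posterior draws. The last factor is at most $C|X-X'|$, and it vanishes unless one draw lies in the support of $\nabla\psi$.

Regularity of the coefficients gives $|m|\le Cs$ and $|\partial_sm|\le C(1-s)^{-1/2}$. With (22), this shows that $F:\mathcal Y\to\mathcal X$ is bounded. By the product and chain rules, the pair in (21) equals $Ff+O(\|f\|_\infty^2)$ in $\mathcal X$ when $\|f\|_\infty\le\frac12$. Together with (6), this proves (7).

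*Step 3: the composition.* Since $\operatorname{Cov}_u(f,X_1)=u\nabla_zP_uf$, the element $w=Ff$ has $\hat w=\zeta\nabla P_uf-\lambda\operatorname{Cov}_u(f,S)$. Hence
$$
\nabla_u^*\hat w_u=rA_uP_uf-\lambda B_uf.\tag{23}
$$
For $r\equiv1$, formulas (20), (17) and (16) now give (8). ∎

For $\gamma=1$ and balanced coefficients, the sampler in the coordinates $(1-s,a)$ is Brownian motion started at $0$ with drift $\nabla\psi_s+w_s$. By (21), this drift is moved toward $\mathbb E_{\rho^v}[\nabla\psi(X_1)\mid a]$. This is damped Adjoint Sampling.

The next proposition reduces the spectrum of $\mathcal D$ to a problem on $\mathcal Y$.

**Proposition B.1.** *There is $\nu_*\ge2$, depending only on the coefficients, such that the following holds for $|\nu|>\nu_*$. The point $\nu$ is in the spectrum of $\mathcal D$ if and only if*
$$
\mathcal C(\nu)f:=\gamma_+\int_0^\infty\frac{R_u(\nu A_uP_uf+\lambda B_uf)}{\nu+r}\,du
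$$
*is not invertible on $\mathcal Y$. Every such spectral point is isolated and has an eigenvector $\mathbf e$ with $G\mathbf e\ne0$. For balanced coefficients, $GF$ is compact.*

**Proof.** For $|\nu|>2\sup r$, put $T(\nu)=G(\nu+r)^{-1}F$. By (20), (23) and (17), $\mathcal C(\nu)=I-T(\nu)$. Since
$$
\nu-\mathcal D=(\nu+r)\big(I-(\nu+r)^{-1}FG\big),
$$
this operator is invertible exactly when $I-T(\nu)$ is. If $T(\nu)f=f\neq0$, then $\mathbf e=(\nu+r)^{-1}Ff$ is an eigenvector with $G\mathbf e=f$.

Split $T=T_1+T_2$ according to the two components of $F$. By (20), $T_1(\nu)f$ is the left side of (17) with $\phi=m/(\nu+r)$ and $U=\infty$. Since $m=0$ at $u=0$, its norm is at most the total variation of $\phi$. This is at most $\frac12$ for $|\nu|>\nu_*$, with $\nu_*$ depending only on the coefficients.

Next we show that $T_2(\nu)$ is compact. For $0<\sigma\le\frac12$, formula (19) gives
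$$
\|G(0,\xi)\|_\infty\le C\sigma\|(0,\xi)\|+C\sup_{s\ge\sigma}\|\varpi\xi_s\|_{C^1}.
$$
For $\|f\|_\infty\le1$, the functions $\operatorname{Cov}_u(f,\nabla\psi)$ and their $a$-gradients are equicontinuous on $\{s\ge\sigma\}$. They decay uniformly in $a$ by (22). The Arzelà–Ascoli theorem, followed by $\sigma\downarrow0$, gives compactness. When $m=0$, the same argument shows that $GF$ is compact.

Now apply the analytic Fredholm theorem to $(I-T_1)^{-1}T_2$ on $\{|\nu|>\nu_*\}$. Since $I-T(\nu)$ is invertible for large $\nu$, it is invertible off a discrete set. At each point of that set it has a nontrivial kernel. ∎

### B.3 Convergence

**Proof of Theorem 3.2.** The operator $K$ is real, and test functions are dense in $\mathcal H$. So it suffices to prove (9) for a real test function $f$. By Proposition 3.1, $Kf\in\mathcal H$.

*Step 1: the energy identity.* Put
$$
g_u:=P_uAf,\qquad k_u:=\frac{\gamma_+}{1+u},\qquad\theta_u:=\frac{\gamma_-}{k_u}.
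$$
Fix $U\ge1$, and define
$$
\Phi_u(z):=\mathbb E\Big[\int_u^Uk_{u'}\,g_{u'}(Z_{u'})\,du'\,\Big|\,Z_u=z\Big],\qquad E_u:=\|\nabla\Phi_u\|^2 .
$$
The functions $g_u$ and $\Phi_u$ have bounded spatial derivatives of all orders, and $\pi_u$ has Gaussian tails. This justifies the integrations by parts below. Dropping the index $u$, we have
$$
\mathrm Dg=-\tfrac12Ag,\qquad\mathrm D\Phi=\tfrac\gamma2A\Phi-kg,\qquad\Phi_U=0 .
$$
By (11), (12), and the equality case of (13),
$$
\begin{aligned}
\frac d{du}\langle\Phi,g\rangle&=\gamma_-\langle A\Phi,g\rangle-k\|g\|^2,\\
E'&=2\gamma_-\|A\Phi\|^2-2k\langle A\Phi,g\rangle+\|\nabla^2\Phi\|^2 .
\end{aligned}
$$
Set $b:=g-\theta A\Phi$. Since $k\theta=\gamma_-$, these combine to give
$$
\frac d{du}\Big(\frac\theta2E-\langle\Phi,g\rangle\Big)=k\|b\|^2+\frac\theta2\|\nabla^2\Phi\|^2+\frac{\theta'}2E .
$$
Integrating over $[0,U]$ yields
$$
\mathcal E:=\langle\Phi_0,Af\rangle=\frac{\theta_0}2E_0+\int_0^U\Big(k\|b\|^2+\frac\theta2\|\nabla^2\Phi\|^2+\frac{\theta'}2E\Big)du.\tag{24}
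$$
Because $\gamma\ge1$, both $\theta$ and $\theta'$ are nonnegative. Hence so is every term on the right.

As $U\to\infty$, $\Phi_0\to Kf$ in $L^2(\pi)$ by (8) and (15). Thus $\mathcal E\to\langle Kf,f\rangle_{\mathcal H}$ and $\|Kf\|_{\mathcal H}^2\le\liminf E_0$. For $\gamma>1$ we have $\theta_0/2=h_*$, and the first inequality in (9) follows.

*Step 2: control of $g$ at small noise.* Recall that $u_0=1/(2L)\le\frac12$. On $[0,u_0]$ we have $\frac23\le k\le\gamma_+$ and $\theta\le\frac32\theta_0$, with $\theta_0<1$. By (13) and (14), $\|A\Phi\|^2\le\|\nabla^2\Phi\|^2+LE$. Therefore
$$
E'=\|\nabla^2\Phi\|^2-2k\langle A\Phi,b\rangle\le2\|\nabla^2\Phi\|^2+LE+\gamma_+k\|b\|^2 .
$$
Grönwall's inequality and (24) give
$$
\theta_0\sup_{[0,u_0]}E\le\sqrt e\,(6+\gamma_-)\,\mathcal E\le10\gamma\mathcal E .
$$
It follows that $\theta_0\int_0^{u_0}\|A\Phi\|^2du\le2\mathcal E+5\gamma\mathcal E\le7\gamma\mathcal E$. Since $g=b+\theta A\Phi$,
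$$
\int_0^{u_0}\|g\|^2du\le3\mathcal E+\tfrac92\cdot7\gamma\mathcal E\le35\gamma\mathcal E.\tag{25}
$$

*Step 3: recovering $f$ from $g$.* Let $f_u=P_uf$. By (12) and (14), on $[0,u_0]$,
$$
\frac d{du}\|\nabla f_u\|^2\le-\|A_uf_u\|^2+2L\|\nabla f_u\|^2 .
$$
Hence $\int_0^{u_0}\|A_uf_u\|^2du\le e\|\nabla f\|^2$. By (11),
$$
\|\nabla f\|^2=\langle g_0,f_0\rangle=\langle g_{u_0},f_{u_0}\rangle+\int_0^{u_0}\langle g_u,A_uf_u\rangle\,du .
$$
The norm $\|g_u\|$ is nonincreasing, and $\|f_{u_0}\|\le\sqrt{C_P}\,\|\nabla f\|$. The Cauchy–Schwarz inequality gives
$$
\|\nabla f\|^2\le\big(\sqrt{2LC_P}+\sqrt e\big)^2\int_0^{u_0}\|g\|^2du\le10LC_P\int_0^{u_0}\|g\|^2du .
$$
Here we used $LC_P\ge1$, which holds because each coordinate has variance between $1/L$ and $C_P$. Combining with (25) and letting $U\to\infty$ proves the second inequality in (9).

*Step 4: the case $\gamma=1$.* Now $R_u$ is the adjoint of $P_u$, so
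$$
\langle Kf,\tilde f\rangle_{\mathcal H}=\int_0^\infty\frac{\langle P_uAf,P_uA\tilde f\rangle}{1+u}\,du .
$$
Thus $K$ is symmetric and nonnegative. Let $j_u=P_u\nabla f$. Then $g_u=\nabla_u^*j_u$ and $\frac d{du}\|j_u\|^2=-\|\nabla j_u\|^2$. By (13) and (14),
$$
\langle Kf,f\rangle_{\mathcal H}\le\Big(1+\int_0^\infty\frac{L\,du}{(1+u)(1+Lu)}\Big)\|f\|_{\mathcal H}^2\le(2+\log L)\|f\|_{\mathcal H}^2 .
$$
Hence $0\preceq K\preceq h_*^{-1}I$, which gives the first inequality in (9).

On the other hand, (15) gives
$$
\langle Kf,f\rangle_{\mathcal H}\le\|Af\|^2\int_0^\infty\frac{C_P\,du}{(1+u)(C_P+u)}=\frac{C_P\log C_P}{C_P-1}\|Af\|^2 .
$$
Test functions form a core for $A$ on mean-zero functions, so the infimum of $\|Af\|^2/\|f\|^2_{\mathcal H}$ is $1/C_P$. This proves the bound on the bottom of the spectrum.

Finally, for every $\gamma\ge1$, the first inequality in (9) implies that $K$ is bounded. For $h\le h_*$, the two inequalities give
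$$
\|f-hKf\|^2_{\mathcal H}\le\|f\|^2_{\mathcal H}-h\operatorname{Re}\langle Kf,f\rangle_{\mathcal H}\le(1-hc_\pi)\|f\|^2_{\mathcal H}.\qquad∎
$$

**Proof of Theorem 3.3.** Here $\mathcal D=FG-I$. The operators $FG$ and $GF$ have the same nonzero spectrum, and $GF$ is compact. Hence every spectral point of $I+h\mathcal D$ is either $1-h$ or $1-h\nu$, where $\nu\ne1$ and $Kf=\nu f$ for some nonzero $f\in\mathcal Y$.

Such an $f$ equals $GFf/(1-\nu)$, so it is bounded and Lipschitz. Choose uniformly bounded test functions $f_n\to f$, both pointwise and in $\mathcal H$. By (19), (22), and dominated convergence, $GFf_n\to GFf$ pointwise. Thus $f$ is also an eigenfunction of the extension of $K$ to $\mathcal H$. Theorem 3.2 gives $|1-h\nu|\le1-hc_\pi/2$.

The spectral radius of $I+h\mathcal D$ on $\mathcal X$ is therefore at most $1-hc_\pi/2$. In a suitable equivalent norm, its operator norm is strictly less than $1-hc_\pi/3$. On a small ball, the quadratic remainder in (7) is absorbed by this gap, which proves the bound on $\|w^k\|$. The density bounds follow from (6), applied with noise level $\gamma$ and with noise level $0$. ∎

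### B.4 Instability

Throughout this subsection, $d\ge2$ and $0\le\gamma<1$.

**Proof of Proposition 3.4.** For $\pi\in\mathcal B_d$, the process (5) reads
$$
da_s=\Big(-\frac{\gamma_+a_s}{1-s}+\gamma_-\nabla\psi_s(a_s)\Big)ds+\sqrt\gamma\,dW_s .
$$
Differentiating in the initial point gives $\partial Z_u/\partial Z_0=(1+u)^{-\gamma_-}M_s$, where
$$
\partial_sM_s=\gamma_-\nabla^2\psi_s(a_s)M_s,\qquad M_0=I .
$$
Thus the limit (10) exists and equals $\pi(\overline M)$. Here $\overline M(x):=\mathbb E[M_1\mid a_0=x]$ is bounded and continuous.

*Step 1: a periodic problem.* Fix $\delta\in(0,\frac12]$, and put $q_\sigma(\vartheta)=1+\delta e^{-\sigma/2}\cos\vartheta$. Let
$$
d\Theta_\sigma=\gamma_-(\log q_\sigma)'(\Theta_\sigma)\,d\sigma+\sqrt\gamma\,dW_\sigma,\qquad\Theta_0=\vartheta,\qquad D_T(\vartheta):=\mathbb E\Theta_T-\vartheta .
$$
The function $D_T$ is smooth and $2\pi$-periodic, and it converges uniformly as $T\to\infty$. Writing $\operatorname{av}$ for the average over a period, define
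$$
\kappa:=\lim_{T\to\infty}\operatorname{av}\big(q_0(1+D_T')\big)=1-\operatorname{av}(q_0'D_\infty).
$$
We have $(\log q_\sigma)'=-\delta e^{-\sigma/2}\sin\vartheta+O(\delta^2e^{-\sigma})$ and $\Theta_\sigma=\vartheta+\sqrt\gamma W_\sigma+O(\delta)$. Since $\mathbb E\sin(\vartheta+\sqrt\gamma W_\sigma)=e^{-\gamma\sigma/2}\sin\vartheta$,
$$
D_\infty=-\frac{\gamma_-}{\gamma_+}\,\delta\sin\vartheta+O(\delta^2),\qquad\kappa=1+\frac{1-\gamma}{2(1+\gamma)}\,\delta^2+O(\delta^3).
$$
Fix $\delta$ small enough that $\kappa>1$.

*Step 2: adding one ripple.* For a unit vector $\mathbf n$, let $\pi^n\propto\pi(x)\,q_0(n\,\mathbf n\cdot x)$. Then $\pi^n\in\mathcal B_d$. We claim that
$$
\lim_{n\to\infty}J(\pi^n)=J(\pi)\big(I+(\kappa-1)\mathbf n\mathbf n^\top\big).\tag{26}
$$
Up to an additive constant, $\psi^n_s=\psi_s+\chi^n_s$, where
$$
\chi^n_s(a)=\log\Big(1+\delta\operatorname{Re}\big[e^{in\mathbf n\cdot a}\varphi^n_s(a)\big]\Big),\qquad
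\varphi^n_s(a)=\frac{\mathbb E\big[e^{\psi(a+\sqrt sX_0)}e^{in\sqrt s\,\mathbf n\cdot X_0}\big]}{\mathbb E\big[e^{\psi(a+\sqrt sX_0)}\big]} .
$$
Clearly $|\varphi_s^n|\le1$. Four integrations by parts in $X_0$ give $\|\varphi^n_s\|_{C^2}\le C(1+n^2s)^{-2}$. Replacing $\psi(a+\sqrt sX_0)$ by $\psi(a)$ gives $\|\varphi_s^n-e^{-n^2s/2}\|_{C^2}\le C\sqrt s$. Hence, for $j=1,2$ and each fixed $T\ge1$,
$$
|\nabla^j\chi_s^n|\le\frac{Cn^j}{(1+n^2s)^2},\tag{27}
$$
$$
n^{-j}\nabla^j\chi^n_{\sigma/n^2}(a)=(\log q_\sigma)^{(j)}(n\,\mathbf n\cdot a)\,\mathbf n^{\otimes j}+O_T(1/n)\qquad\text{for }\sigma\le T.\tag{28}
$$
By (27), the propagators of the equation for $M^n$ are bounded uniformly in $n$. Fix the initial point $x$, and split time at $s_n=T/n^2$.

On $[0,s_n]$, the phase $n\,\mathbf n\cdot a^n_{\sigma/n^2}$ solves the equation of Step 1, up to a drift error that tends to zero by (28). In the time $\sigma$, the matrix $M^n$ solves
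$$
\partial_\sigma M^n=\big[\gamma_-(\log q_\sigma)''\,\mathbf n\mathbf n^\top+o(1)\big]M^n,
$$
with the coefficient evaluated at that phase. The derivative $\partial_\vartheta\Theta_\sigma$ solves the corresponding scalar equation. Grönwall's inequality gives
$$
\mathbb E[M^n_{s_n}\mid a_0=x]=I+D_T'(n\,\mathbf n\cdot x)\,\mathbf n\mathbf n^\top+o(1).
$$

On $[s_n,1]$, (27) gives $\int\|\nabla\chi_s^n\|_\infty ds\le C/n$ and $\int\|\nabla^2\chi_s^n\|_\infty ds\le C/T$. Couple with the process for $\pi$ started at $(s_n,a^n_{s_n})$. The paths differ by $O(1/n)$, and the propagators by $O(1/n+1/T)$. The expected propagator for $\pi$ is continuous in its starting time and point, and $a^n_{s_n}\to x$ in probability. The Markov property now gives
$$
\mathbb E[M^n_1\mid a_0=x]=\overline M(x)\big(I+D_T'(n\,\mathbf n\cdot x)\,\mathbf n\mathbf n^\top\big)+O(1/T)+o(1).
$$
The $O(1/T)$ term is uniform in $x$ and $n$, and all terms are bounded.

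Integrate against $\pi^n$. By the Riemann–Lebesgue lemma, the periodic factors are replaced by their averages as $n\to\infty$. Letting $T\to\infty$ then proves (26).

*Step 3: three directions.* The closure of $\{J(\pi):\pi\in\mathcal B_d\}$ contains $J(p_0)=I$. By (26), it is closed under right multiplication by $I+(\kappa-1)\mathbf n\mathbf n^\top$. Take coplanar unit vectors $\mathbf n_1,\mathbf n_2,\mathbf n_3$ at mutual angles of $120^\circ$. For every $N$, the closure contains
$$
\prod_{i=1}^3\big(I+(\kappa^N-1)\mathbf n_i\mathbf n_i^\top\big).
$$
After division by $\kappa^{3N}$, this converges to $\mathbf n_1\mathbf n_1^\top\mathbf n_2\mathbf n_2^\top\mathbf n_3\mathbf n_3^\top$. That matrix has rank one and trace $-\frac18$, so $-\frac18$ is a simple eigenvalue. Having a simple negative eigenvalue is an open condition on real matrices, which proves the proposition. ∎

We next show that $B_u$ is close to $A_uP_u$ at small noise, and close to an operator of rank $d$ at large noise.

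**Proposition B.2.** *Let $\pi\in\mathcal P_d$ and $f\in\mathcal Y$. Then*
$$
\|B_uf-A_uP_uf\|\le C_dL\|f\|\qquad\text{for }0<u\le u_0,\tag{29}
$$
$$
\|B_uf-S_u\cdot\pi(fS)\|\le\frac{\sqrt{2(1+LC_P)}}u\,\|f\|\qquad\text{for all }u>0.\tag{30}
$$
*Here $L$ and $C_P$ may be replaced by any upper bounds, with $u_0=1/(2L)$.*

**Proof.** For $u\le u_0$, the posterior is $\frac1{2u}$-strongly log-concave. Its centered fourth moment is therefore at most $C_du^2$. Let $j=\operatorname{Cov}_u(f,S)$. Its derivative is $u^{-1}$ times the joint centered third moment of $f$, $S$ and $X_1$. Since $S$ is $L$-Lipschitz,
$$
|j|^2\le C_dL^2u\,P_u|f|^2,\qquad|\nabla j|^2\le C_dL^2P_u|f|^2 .
$$
Now (29) follows from (13) and (14).

For (30), bounded pointwise approximation and Fatou's lemma reduce the claim to test functions $f$. Let $\phi\in C_c^\infty$, and set
$$
\Phi=\phi*\mathcal N(0,uI),\qquad y=\pi(\nabla\Phi)=\pi_u(\phi S_u),\qquad\Phi_1(x)=\Phi(x)-y\cdot x .
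$$
By (16) and $A(y\cdot x)=y\cdot S$,
$$
\langle B_uf-S_u\cdot\pi(fS),\phi\rangle=\langle f,A\Phi_1\rangle .
$$
The field $\nabla\Phi_1$ has mean zero. So (13) and the Poincaré inequality give $\|A\Phi_1\|^2\le(1+LC_P)\|\nabla^2\Phi\|^2$. Finally,
$$
\nabla^2\Phi(x)=u^{-1}\,\mathbb E\big[\phi(x+\sqrt uX_0)(X_0X_0^\top-I)\big].
$$
For a symmetric matrix $M$ of unit Frobenius norm, $\operatorname{Var}(X_0^\top MX_0)=2$. Hence $\|\nabla^2\Phi\|^2\le2u^{-2}\|\phi\|^2$, and (30) follows by duality. ∎

**The targets.** Take $\pi^*=e^{\psi^*}p_0$ from Proposition 3.4. Let $\chi$ be an even smooth cutoff equal to $1$ on the unit ball. For $\varepsilon\in(0,1)$, let $V_\varepsilon'$ be the convolution of
$$
y\mapsto\min\{y,\max\{2/\varepsilon,\varepsilon^2y\}\}
$$
with an even mollifier supported in $[-1,1]$, and set $V_\varepsilon(0)=0$. Then $0\le V_\varepsilon''\le1$. Also, $V_\varepsilon(y)=y^2/2$ for $y\le1/\varepsilon$, and $V_\varepsilon'(y)=\varepsilon^2y$ for large $y$. Define
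$$
\tilde\pi^\varepsilon(x)\propto\exp\big(\chi(\varepsilon x)\psi^*(x)-V_\varepsilon(|x|)\big),\qquad\pi^\varepsilon(x):=\varepsilon^{-d}\,\tilde\pi^\varepsilon(x/\varepsilon).
$$
The density $\pi^\varepsilon$ is even and belongs to $\mathcal P_d$.

**Proposition B.3.** *For $\pi=\pi^\varepsilon$, with $C$ independent of $\varepsilon$,*
$$
L\le C\varepsilon^{-2},\qquad C_P\le C\varepsilon^2,\qquad\|S\|\le C\varepsilon^{-1},\qquad\|R_uS_u\|\le C\varepsilon^\gamma u^{-\gamma_+}.
$$
*Moreover, for every fixed $u>0$,*
$$
\lim_{\varepsilon\to0}\varepsilon^{1-\gamma}u^{\gamma_+}\,\pi\big((R_uS_u)S^\top\big)=J(\pi^*).
$$

**Proof.** We work with $\tilde\pi^\varepsilon$ and rescale at the end. The Hessian of its potential is bounded uniformly in $\varepsilon$. So is each moment, because $V'_\varepsilon(y)\ge\min\{y,1\}$.

A log-concave law has Poincaré constant at most a universal multiple of the trace of its covariance (Bobkov, 1999). Multiplying a density by $e^\phi$ increases this constant by at most a factor $e^{\sup\phi-\inf\phi}$ (Bakry et al., 2014). Hence $L$, $C_P$ and $\|S\|$ are uniformly bounded for $\tilde\pi^\varepsilon$.

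Let $\mathrm{id}$ be the coordinate function, which has mean zero by symmetry. Tweedie's formula reads $S_u=(\mathrm{id}-P_u\mathrm{id})/u$, and (5) gives $\partial_uR_u\mathrm{id}=-\gamma_-R_uS_u$. Therefore
$$
\partial_u\big(u^{\gamma_-}R_u\mathrm{id}\big)=\gamma_-u^{\gamma_--1}R_uP_u\mathrm{id},\qquad u^{\gamma_+}R_uS_u=u^{\gamma_-}\big(R_u\mathrm{id}-R_uP_u\mathrm{id}\big).
$$
By (15), $\|R_uP_u\mathrm{id}\|\le Cu^{-\gamma_+}$. Since $\gamma_+-\gamma_-=1$, we obtain
$$
\big\|u^{\gamma_+}R_uS_u-T^{\gamma_-}R_T\mathrm{id}\big\|\le C/T\qquad\text{for }u\ge T\ge1.\tag{31}
$$
Taking $T=1$, and using $\|R_uS_u\|\le\|S\|$ for $u\le1$, gives $\|R_uS_u\|\le Cu^{-\gamma_+}$ for all $u$.

Now fix $T$ and let $\varepsilon\to0$. The densities $\tilde\pi^\varepsilon$ and their gradients converge to those of $\pi^*$, boundedly and locally uniformly. Hence the drifts in (5) converge locally uniformly on $[0,T]\times\mathbb R^d$ to a drift that is Lipschitz in space. It follows that $(Z_0,Z_T)$ converges in law. The fourth moments of $Z_T$ and $S(Z_0)$ are uniformly bounded, so $\mathbb E[Z_TS(Z_0)^\top]$ converges to its value under $\pi^*$. By integration by parts, that value is $\mathbb E_{\pi^*}[\partial Z_T/\partial Z_0]$.

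Combine this with (31), and then let $T\to\infty$. We find that
$$
u^{\gamma_+}\,\tilde\pi^\varepsilon\big((R_uS_u)S^\top\big)\to J(\pi^*)\qquad\text{as }\varepsilon\to0\text{ and }u\to\infty\text{ jointly}.
$$
Passing to $\pi^\varepsilon$ multiplies lengths by $\varepsilon$, noise variances by $\varepsilon^2$, and scores by $\varepsilon^{-1}$. This gives all the claims. ∎

**Proposition B.4.** *Fix regular coefficients. There is $y_0>0$ such that, for $\pi=\pi^\varepsilon$ and small $\varepsilon$, the operator $\mathcal D$ has an eigenvalue $\nu_\varepsilon$ with $\varepsilon^{1-\gamma}\nu_\varepsilon\to y_0$.*

**Proof.** Take $L=C\varepsilon^{-2}$ in Proposition B.2, so that $u_0\asymp\varepsilon^2$. Write $\nu=\varepsilon^{\gamma-1}y$, with $y$ in a compact subset of $\mathbb C\setminus\{0\}$. We estimate $\mathcal C(\nu)$ in operator norm on the mean-zero subspace $L_0^2(\pi)$, uniformly in $\varepsilon$.

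By (17) with $\phi=\nu/(\nu+r)$,
$$
\gamma_+\int_0^\infty\frac\nu{\nu+r}R_uA_uP_u\,du=I+O(|\nu|^{-1}).
$$
By (29), and (17) with $\phi=\lambda/(\nu+r)$,
$$
\gamma_+\int_0^{u_0}\frac\lambda{\nu+r}R_uB_u\,du=O(|\nu|^{-1}).
$$
On $[u_0,\infty)$ we use (30). Since $\lambda\le C/(1+u)$ and $LC_P\le C$, the resulting error is $O(|\nu|^{-1}\log(1/\varepsilon))$.

Thus $\mathcal C(\nu)$ extends from $\mathcal Y$ to $L^2_0(\pi)$, where it has the form
$$
\mathcal C(\nu)f=(I+\mathcal R)f+\Lambda\cdot\pi(f\,\varepsilon S),\qquad\Lambda:=\frac{\gamma_+}\varepsilon\int_{u_0}^\infty\frac\lambda{\nu+r}R_uS_u\,du.\tag{32}
$$
Both $\mathcal R$ and $\Lambda$ are analytic in $y$, and $\|\mathcal R\|=O(\varepsilon^{1-\gamma}\log(1/\varepsilon))\to0$.

Since $0<\gamma_+<1$, the number $\bar k:=\gamma_+\int_0^\infty\lambda u^{-\gamma_+}du$ is finite and positive. Proposition B.3 shows that $\|\Lambda\|$ and $\|\varepsilon S\|$ are bounded. With dominated convergence, it also gives $\pi(\Lambda\,\varepsilon S^\top)\to\bar kJ(\pi^*)/y$.

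The operator (32) is a perturbation of an invertible operator of rank at most $d$. It is singular exactly when the determinant
$$
\det\Big(I_d+\pi\big([(I+\mathcal R)^{-1}\Lambda]\,\varepsilon S^\top\big)\Big)
$$
vanishes. This determinant converges to $\det(I_d+\bar kJ(\pi^*)/y)$, locally uniformly in $y$. The limit is not identically zero, and by Proposition 3.4 it vanishes at some $y_0>0$. Hurwitz's theorem provides zeros $y_\varepsilon\to y_0$.

At $\nu_\varepsilon=\varepsilon^{\gamma-1}y_\varepsilon$, the operator (32) is singular and Fredholm of index zero. Its range is therefore a proper closed subspace of $L_0^2(\pi)$. Since $\mathcal Y$ is dense in $L_0^2(\pi)$, the operator $\mathcal C(\nu_\varepsilon)$ cannot map $\mathcal Y$ onto $\mathcal Y$. For small $\varepsilon$ we have $|\nu_\varepsilon|>\nu_*$, so Proposition B.1 shows that $\nu_\varepsilon$ is an eigenvalue of $\mathcal D$. ∎

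**Proof of Theorem 3.5.** The claims about eigenvalues follow from Propositions B.3 and B.4. Fix $\varepsilon$ with $\operatorname{Re}\nu_\varepsilon>\nu_*\ge2$, and take $\pi=\pi^\varepsilon$. The constants below may depend on $\pi$, but not on $h$ or $N$.

Given $h\in(0,1]$, choose $\nu$ in the spectrum of $\mathcal D$ that maximizes $\varrho:=|1+h\nu|$. Then
$$
\varrho\ge1+h\operatorname{Re}\nu_\varepsilon\ge1+2h,\qquad\text{and hence}\qquad|\nu|\ge\operatorname{Re}\nu_\varepsilon .
$$
By Proposition B.1, $\nu$ lies in a finite set of eigenvalues that does not depend on $h$. For each of them, fix a unit eigenvector $\mathbf e$ with $\operatorname{Re}G\mathbf e\ne0$. There is then $c>0$ such that $\pi(|\operatorname{Re}G\mathbf e|)\ge c$ for all these choices.

Cauchy's formula, on a fixed contour within distance $1$ of the spectrum, gives
$$
\|(I+h\mathcal D)^k\|\le C(\varrho+h)^k .
$$
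For $\delta>0$ and $N\ge1$, consider the solution $\bar w^k=\delta\operatorname{Re}[(1+h\nu)^{k-N}\mathbf e]$ of the linearized iteration. Start the nonlinear iteration at $w^0=\bar w^0$.

Suppose that $\|w^j\|\le2\delta\varrho^{j-N}$ for all $j<k$, where $k\le N$. Since $\varrho^2-\varrho-h\ge h$, formula (7) gives
$$
\|w^k-\bar w^k\|\le Ch\delta^2\sum_{j<k}(\varrho+h)^{k-1-j}\varrho^{2(j-N)}\le C\delta^2\varrho^{2(k-N)} .
$$
For small $\delta$, this closes the induction. It also keeps all iterates up to step $N$ in the ball where Proposition 3.1 applies.

At step $N$, (6) gives $\rho^{v^N}/\pi-1=\delta\operatorname{Re}G\mathbf e+O(\delta^2)$ uniformly. For a fixed small $\delta$, we conclude that
$$
\operatorname{TV}(\rho^{v^N},\pi)\ge c\delta/4=:\delta_0 .
$$
Finally, $\|w^0\|\le\delta\varrho^{-N}$, which tends to zero as $N\to\infty$. ∎
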